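# Rank-Preserving and Rank-Optimal Preconditioners for Block-Sparse Matrix Product States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much a preconditioner for an $N$-fermion Hamiltonian on $K$ orbitals has to increase the ranks of matrix product states, assuming that the Hamiltonian is spectrally equivalent to a diagonal one-particle operator $D$. For positive orbital energies in increasing order, no increase is needed: a rescaling of blocks preserves all ranks and reduces the condition number of $D$ to at most $N$, for every $K$. For regularly growing energies and $K\to\infty$, no rank-preserving linear map does better. In the same regime, we determine the least rank growth of symmetric positive definite preconditioners up to absolute constants for condition numbers between $2$ and $N$. As the condition number tends to one, we obtain the exact leading constant, a ratio of elliptic integrals. For arbitrary energies and orderings, we characterize the least rank growth at condition number two, up to absolute constants, by a combinatorial quantity.

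## 1. Introduction

In this paper, we study preconditioners for iterative solvers that represent fermionic wave functions by matrix product states (MPS, or tensor trains) in second quantization. Without a preconditioner, the convergence of such a solver deteriorates as the number $K$ of orbitals grows. With one, each application in general multiplies the ranks of the iterate. For the exponential sums in the eigenvalue solver of Bachmayr, Krämer and Pfeffer [7], the bound on this factor grows with the logarithm of the spectral range, and thus with $K$.

We determine how much of this rank growth is necessary. The answer depends on the particle number and on the order of the orbitals. If the orbitals are sorted by energy, a condition number independent of $K$ can be obtained without any rank growth. For other natural orderings, the logarithmic growth is unavoidable.

### 1.1. Preconditioning of Hamiltonians in second quantization

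Let $2\le N<K$. A *configuration* is a vector $\alpha\in\{0,1\}^K$ with $N$ ones. The $N$-particle space $\mathcal F_N^K\subset(\mathbb R^2)^{\otimes K}$ is spanned by the corresponding unit vectors $e^\alpha$. For $1\le k<K$, we write $\operatorname{rank}_k(x)$ for the rank of the matricization of $x$ with row index $(\alpha_1,\dots,\alpha_k)$. These are the MPS ranks of $x$.

Real *orbital energies* $d_1,\dots,d_K$ define the one-particle operator $D=\sum_i d_i a_i^*a_i$, that is,
$$
De^\alpha=E(\alpha)e^\alpha,\qquad E(\alpha)=\sum_{i=1}^K\alpha_id_i .
$$
We always assume $E_{\min}=\min_\alpha E(\alpha)>0$. As in [7, Section 4.3], we consider a suitably shifted Hamiltonian $H$ with
$$
C_1D\le H\le C_2D\quad\text{on }\mathcal F_N^K,\qquad C_1>0,\quad \kappa_0=C_2/C_1. \tag{1.1}
$$
For invertible $S$, the condition numbers of $S^\top HS$ and $S^\top DS$ then differ by at most the factor $\kappa_0$. It therefore suffices to study $D$.

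We measure the cost of a linear map $S$ on $\mathcal F_N^K$ by its *rank growth factor*
$$
\rho(S)=\max_{k}\ \max_{x\ne0}\ \frac{\operatorname{rank}_k(Sx)}{\operatorname{rank}_k(x)} .
$$
This is at most the rank of any matrix product operator (MPO) that agrees with $S$ on $\mathcal F_N^K$. Our object of study is
$$
R(D,\kappa)=\min\{\rho(S): S\text{ symmetric positive definite},\ \operatorname{cond}(SDS)\le\kappa\}.
$$

### 1.2. Novelty and relation to previous work

The established approach is to approximate powers of $D$ by exponential sums, as done for energy denominators in [3, 10] and for low-rank solvers in [4]. The construction of [7], based on [14], gives
$$
R(D,1+\varepsilon)\lesssim\log(2/\varepsilon)\,\log\bigl(2\operatorname{cond}(D)/\varepsilon\bigr),\qquad 0<\varepsilon\le1 .
$$
Since the preconditioner is applied on both sides, the number of its summands enters quadratically. In the test of [7] with $N=4$ and $K=30$, each residual consists of 64 terms.

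For positive sorted energies, we replace the second logarithm by $\log N$, and we prove that this is optimal for regularly growing energies. We also give a preconditioner with $\rho(S)=1$. The lower bounds are not restricted to exponential sums or to diagonal operators. We are not aware of earlier $K$-independent rank bounds, or of lower bounds, for this problem.

Discretization-independent ranks are known in a different setting, for multilevel preconditioners in quantized tensor train format [6]. Preconditioners of prescribed tensor train rank are computed numerically in [15]. Our rank-preserving preconditioner also yields a quasi-optimal truncation in the energy norm at unchanged ranks; see [2] for the difficulties with such truncations in first quantization.

Several ingredients are familiar. Replacing a sum of one-particle energies by the largest one is standard for sparse grids [11], and the compression of the slowly varying terms of an exponential sum appears in [9]. The connection between Zolotarev numbers and low-rank approximations of $1/(x+y)$ is classical, see [8]. Lemma A.2 is in the spirit of the maximal-volume lower bounds of Oseledets [12] for this kernel. The main additional tasks here are to control all matricizations simultaneously, with relative errors that do not accumulate with $K$, and to cover non-diagonal preconditioners in the lower bounds.

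### 1.3. Outline

Section 2 collects notation and known estimates, and Section 3 states the main results. Rank-preserving preconditioners are treated in Section 4, smaller condition numbers in Section 5, and arbitrary orderings in Section 6. Two estimates for the kernel $(a+b)^{-1/2}$ are proved in Appendix A.

## 2. Preliminaries

The symbols $\lesssim$ and $\asymp$ refer to absolute constants, and $\circ$ denotes the entrywise product.

### 2.1. Block structure and rank growth

A configuration $\alpha$ is a path from $(0,0)$ to $(K,N)$ through the *nodes* $(k,\alpha_1+\dots+\alpha_k)$. At a node $v=(k,n)$, it splits into a *left part* $\alpha'\in\{0,1\}^k$ with $n$ ones and a *right part* $\alpha''\in\{0,1\}^{K-k}$ with $N-n$ ones. For $x\in\mathcal F_N^K$, let $x_v$ be the matrix with entries $x_{(\alpha',\alpha'')}$. The $k$-th matricization is block diagonal with these blocks, so that
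$$
\operatorname{rank}_k(x)=\sum_n\operatorname{rank}x_{(k,n)}. \tag{2.1}
$$
The summands are the block sizes of a minimal block-sparse MPS representation [5, Corollary 3.4].

**Lemma 2.1.** *Let $p$ be a real function on the configurations.*

**(i)** *We have $\rho(\operatorname{diag}p)=\max_v\operatorname{rank}p_v$.*

**(ii)** *If $|\sqrt E\,p-1|\le\varepsilon/6$ with $\varepsilon\in(0,1]$, then $S=\operatorname{diag}p$ satisfies $\operatorname{cond}(SDS)\le1+\varepsilon$.*

**(iii)** *If $S$ is symmetric positive definite and $\operatorname{cond}(SDS)\le\kappa$, then after multiplying $S$ by a positive scalar,*
$$
D^{-1/2}\le S\le\sqrt\kappa\,D^{-1/2}. \tag{2.2}
$$

*Proof.* The upper bound in (i) follows from (2.1) and $\operatorname{rank}(p_v\circ x_v)\le\operatorname{rank}p_v\operatorname{rank}x_v$. For the lower bound, let $x$ be the sum of all $e^\alpha$ passing through $v$. Statement (ii) follows from $(6+\varepsilon)^2/(6-\varepsilon)^2\le1+\varepsilon$. For (iii), normalize so that $I\le SDS\le\kappa I$. Then $D^{-1}\le S^2\le\kappa D^{-1}$, and the square root is operator monotone. ∎

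### 2.2. Exponential sums

For $h>0$ and $m\in\mathbb Z$, let $c_m=e^{mh}$. By [14], see also [7, Section 4.2],
$$
\Bigl|\frac{h}{\sqrt\pi}\sum_{m\in\mathbb Z}\sqrt{t/c_m}\;e^{-t/c_m}-1\Bigr|\le\frac{2\sqrt2}{e^{\pi^2/h}-1}\qquad\text{for all }t>0. \tag{2.3}
$$
For $\varepsilon\in(0,1]$, we use the parameters
$$
h=\frac{\pi^2}{\log(40/\varepsilon)},\qquad L=2\log(20/\varepsilon). \tag{2.4}
$$

**Lemma 2.2.** *With (2.4), assume that for each $m$ and $\alpha$, one of the following holds:*

- $\chi_m(\alpha)=0$ *and* $E(\alpha)>Lc_m$;
- $|\chi_m(\alpha)e^{E(\alpha)/c_m}-1|\le\varepsilon/20$.

*Then $p=\frac h{\sqrt\pi}\sum_mc_m^{-1/2}\chi_m$ satisfies $|\sqrt E\,p-1|\le\varepsilon/6$.*

*Proof.* In both cases, $|\chi_m-e^{-E/c_m}|\le\frac\varepsilon{20}e^{-E/(2c_m)}$. The right side of (2.3) is at most $\varepsilon/12$. Using (2.3) for $t=E$ and $t=E/2$, we bound the error by $\frac{\varepsilon}{12}+\frac\varepsilon{20}\sqrt2\,\frac{13}{12}\le\frac\varepsilon6$. ∎

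### 2.3. Zolotarev numbers

Let $\mathsf K(r)$ be the complete elliptic integral of the first kind with modulus $r$, and let $\mu(r)=\frac\pi2\mathsf K(\sqrt{1-r^2})/\mathsf K(r)$. This function is continuous on $(0,1)$ and satisfies $\log(1/r)<\mu(r)<\log(4/r)$. Consequently,
$$
\mu(r^\lambda)/\mu(r)\to1\quad\text{as }\lambda\to1,\text{ uniformly for }0<r\le2^{-1/2}. \tag{2.5}
$$
For $\Lambda>1$ and $R\in\mathbb N$, the Zolotarev number of $[-\Lambda,-1]$ and $[1,\Lambda]$ is
$$
Z_R(\Lambda)=\min_{z_1,\dots,z_R\in[1,\Lambda]}\ \max_{z\in[1,\Lambda]}\ \prod_{j=1}^R\Bigl(\frac{z-z_j}{z+z_j}\Bigr)^2 .
$$
It satisfies (see [1] and [8, (3.1) and Corollary 3.2])
$$
e^{-\pi^2R/\mu(1/\Lambda)}\le Z_R(\Lambda)\le4e^{-\pi^2R/\mu(1/\Lambda)}. \tag{2.6}
$$

For $y>1$, let $\Lambda(y)=(\sqrt y+\sqrt{y-1})^2$. By Gauss' transformation [8, (3.4)],
$$
\omega(y):=\frac{\mu(1/\Lambda(y))}{\pi^2}=\frac{2\mu(y^{-1/2})}{\pi^2}=\frac{\mathsf K(\sqrt{1-1/y})}{\pi\,\mathsf K(\sqrt{1/y})}.
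$$
In particular, $\omega(2)=1/\pi$ and $\log y<\pi^2\omega(y)<\log(16y)$. With $\Lambda=\Lambda(y)$, the Möbius transformation
$$
M_y(a)=\frac{\Lambda-1+2\Lambda a}{\Lambda-1-2a}
$$
maps $[0,y-1]$ onto $[1,\Lambda]$ and $[-\infty,-1]$ onto $[-\Lambda,-1]$. Moreover,
$$
M_y(a)-M_y(-b)=\frac{2(\Lambda^2-1)(a+b)}{(\Lambda-1-2a)(\Lambda-1+2b)}. \tag{2.7}
$$

## 3. Overview of the Constructions and Main Results

We call a sequence of energies *regular* if
$$
0<d_1\le d_2\le\dots,\qquad d_i\to\infty,\qquad d_{i+1}/d_i\to1 .
$$
This covers all positive sorted energies with Weyl-type asymptotics $d_i\sim ci^\beta$, $\beta>0$. We write $D_K$ for the operator on $\mathcal F_N^K$ given by the first $K$ energies.

### 3.1. Construction of a rank-preserving preconditioner

Let $d_1\le\dots\le d_K$, and let $j(\alpha)$ be the last occupied orbital of $\alpha$. We set
$$
S_*e^\alpha=\hat d_{j(\alpha)}^{\,-1/2}e^\alpha,\qquad \hat d_j=d_1+\dots+d_{N-1}+d_j\quad(j\ge N). \tag{3.1}
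$$
In a block-sparse MPS, $S_*$ multiplies a single block of the $j$-th core by $\hat d_j^{-1/2}$, namely the block leading from $N-1$ to $N$ particles.

In [7, Section 3.1], rank growth is attributed to the need for MPO ranks larger than one. The operator $S_*$ has an MPO representation of rank two. However, its bond only records whether another particle follows, and the block index already contains this information.

**Theorem 3.1.** **(i)** *If $d_1\le\dots\le d_K$, then $S_*$ preserves the rank of every block $x_v$ of every $x\in\mathcal F_N^K$, and*
$$
\operatorname{cond}(S_*DS_*)\le N\max\{1,d_N/E_{\min}\}.
$$
*If $d_1>0$, this bound equals $N$.*

**(ii)** *For every regular sequence and every $N\ge2$,*
$$
\lim_{K\to\infty}\ \inf\bigl\{\operatorname{cond}(S^\top D_KS): S\text{ linear and invertible},\ \rho(S)\le1\bigr\}=N .
$$

### 3.2. Main results on optimal rank growth

For a regular sequence, let $R_N(\kappa)=\sup_{K>N}R(D_K,\kappa)$. This is the least rank growth with which the condition number $\kappa$ can be reached for all $K$. By Theorem 3.1, $R_N(\kappa)=1$ if and only if $\kappa\ge N$.

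**Theorem 3.2.** *For every regular sequence and $N\ge2$, the following hold.*

**(i)** *For $2\le\kappa\le N$, we have $R_N(\kappa)\asymp\log N/\log\kappa$.*

**(ii)** *As $\varepsilon\to0$, uniformly in $N$ and in the sequence,*
$$
R_N(1+\varepsilon)=(1+o(1))\;\frac{\mathsf K(\sqrt{1-1/N})}{\pi\,\mathsf K(\sqrt{1/N})}\;\log\frac1\varepsilon .
$$

*The upper bounds are attained by diagonal operators and require only positive, nondecreasing energies.*

The same statements hold with MPO ranks in place of $\rho$, see Remark 5.4.

For arbitrary orderings, we need one more definition. A *ladder* of length $w$ consists of left parts $\alpha'_1,\dots,\alpha'_w$ and right parts $\alpha''_1,\dots,\alpha''_w$ at a common node such that the energies $E_{ij}=E(\alpha_i',\alpha_j'')$ satisfy
$$
\min\{E_{j+1,j},E_{j,j+1}\}\ge2E_{jj},\qquad1\le j<w. \tag{3.2}
$$
In words, replacing either half of the $j$-th configuration by its successor at least doubles the energy. Let $w(D)$ be the maximal length of a ladder.

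**Theorem 3.3.** *Let $d_1,\dots,d_K$ be arbitrary real energies with $E_{\min}>0$. Then for $\kappa\ge1$ and $\varepsilon\in(0,1]$,*
$$
R(D,\kappa)\ge\frac{w(D)}{9\sqrt\kappa\,(11+2\log\kappa)},\qquad R(D,1+\varepsilon)\lesssim w(D)\log^2(2/\varepsilon).
$$
*In particular, $R(D,2)\asymp w(D)$, with constants independent of $N$, $K$, the energies and their order.*

## 4. Rank-Preserving Preconditioners

### 4.1. Spectral bounds and truncation in the energy norm

*Proof of Theorem 3.1(i).* At a node $(k,n)$ with $n<N$, the index $j(\alpha)$ depends only on the right part. For $n=N$, it depends only on the left part. Thus $S_*$ rescales either the columns or the rows of $x_v$ by positive numbers, which preserves the rank.

For $j=j(\alpha)$, we have $\hat d_j\le E(\alpha)\le Nd_j$. If $d_1+\dots+d_{N-1}\ge0$, then $d_j/\hat d_j\le1$. Otherwise, $d_j/\hat d_j$ is nonincreasing in $j$ and hence at most $d_N/E_{\min}$. Finally, $d_1>0$ implies $d_N\le E_{\min}$. ∎

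Let $\operatorname{trunc}_r$ be the blockwise TT-SVD truncation to ranks $r=(r_1,\dots,r_{K-1})$. It maps $\mathcal F_N^K$ to itself, and its Euclidean error is at most $\sqrt{K-1}$ times that of a best approximation of ranks at most $r$; see [13] and [5, Section 4]. We write $\|x\|_H=\langle Hx,x\rangle^{1/2}$.

**Corollary 4.1.** *Assume (1.1) and $0<d_1\le\dots\le d_K$. For $x\in\mathcal F_N^K$, the tensor $y=S_*\operatorname{trunc}_r(S_*^{-1}x)$ has ranks at most $r$, and*
$$
\|x-y\|_H\le\sqrt{\kappa_0N(K-1)}\ \|x-z\|_H
$$
*for every $z\in\mathcal F_N^K$ of ranks at most $r$.*

*Proof.* The spectrum of $S_*HS_*$ lies in $[C_1,C_2N]$, and $S_*^{-1}z$ has the ranks of $z$. Hence
$$
\|x-y\|_H^2\le C_2N(K-1)\|S_*^{-1}(x-z)\|^2\le\kappa_0N(K-1)\|x-z\|_H^2.\qquad∎
$$

*Remark 4.2.* Under the same assumptions, a multiple of $A=S_*HS_*$ has its spectrum in $[1-c,1+c]$ with $c=(\kappa_0N-1)/(\kappa_0N+1)$. This is the spectral equivalence used by the solver of [7]. A residual then requires one application of $H$ and block rescalings, while the bound on the number of iterations now depends on $N$.

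Moreover, the rank bounds of [7] refer to the preconditioned eigenvector $u=S^{-1}\psi$. For $S=S_*$, we have $\|u-y\|_A=\|\psi-S_*y\|_H$, and $y$ and $S_*y$ have equal ranks. The bounds thus become statements about the wave function $\psi$ and its own best approximation ranks in the energy norm.

### 4.2. Optimality

**Lemma 4.3.** *If $K\ne2N$, every invertible linear map $S$ on $\mathcal F_N^K$ with $\rho(S)\le1$ is diagonal.*

*Proof.* A tensor with all ranks equal to one is elementary, so its support is a product set. A product set consisting of configurations has only one element. Thus $Se^\alpha$ is a nonzero multiple of $e^{\pi(\alpha)}$ for a permutation $\pi$.

Let $\alpha\ne\beta$ have their first and last differing entries at positions $f$ and $l$. Then $f<l$. A combination of $e^\alpha$ and $e^\beta$ with nonzero coefficients has $\operatorname{rank}_k$ equal to two precisely for $f\le k<l$. Hence if $\alpha,\beta$ differ exactly at two adjacent positions, then $\pi(\alpha),\pi(\beta)$ differ exactly at the same positions.

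Such moves connect all configurations. Therefore $\pi$ flips the entries in a fixed set $F$ of orbitals, and each configuration must occupy exactly half of $F$. This excludes nonempty proper subsets $F$, since a particle could be moved into $F$ from outside. It also excludes $F=\{1,\dots,K\}$, since $K\ne2N$. ∎

*Proof of Theorem 3.1(ii).* The upper bound is part (i). Let $K>2N$, and let $S$ be admissible with condition number $\kappa$. By Lemmas 4.3 and 2.1(i), $S=\operatorname{diag}p$, where all $p_v$ have rank one. We normalize so that $1\le p^2E\le\kappa$.

For $N\le k\le j$, let $\alpha^{k,j}$ occupy the orbitals $k-N+1,\dots,k-1$ and $j$. Set $g_j=d_j\,p(\alpha^{N,j})^2$, so that $1/N\le g_j\le\kappa$. Rank one at the node $(k-1,N-1)$ gives
$$
\frac{g_j}{g_k}=\frac{d_j\,p(\alpha^{k,j})^2}{d_k\,p(\alpha^{k,k})^2}\ge\frac1\kappa\cdot\frac{E(\alpha^{k,k})}{d_k}\cdot\frac{d_j}{E(\alpha^{k,j})}.
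$$
By regularity, the second factor tends to $N$ as $k\to\infty$. For fixed $k$, the third tends to one as $j\to\infty$.

Thus for each $N'\in(0,N)$, there are indices $k_0<k_1<\dots$, independent of $K$ and $S$, such that $g_{k_{i+1}}/g_{k_i}\ge N'/\kappa$ whenever $k_{i+1}\le K$. For $K\ge k_\ell$, this gives $(N'/\kappa)^\ell\le N\kappa$. Now let $\ell\to\infty$ and $N'\to N$. ∎

## 5. Optimal Rank Growth for Energy-Ordered Orbitals

In this section, $0<d_1\le\dots\le d_K$. At nodes with $n=N$, the matrix $p_v$ has a single column, so only nonempty right parts need to be considered. At the cut $k$, the right part then has energy at least $d_k$, and the left part has energy at most $(N-1)d_k$. The two ranges overlap by a factor less than $N$, regardless of $K$.

### 5.1. Modified exponential sums

**Proposition 5.1.** **(i)** *For $\varepsilon\in(0,1]$ and $L$ as in (2.4),*
$$
R(D,1+\varepsilon)\le\pi^{-2}\log(NL)\log(40/\varepsilon)+L+3 .
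$$
**(ii)** *For $\kappa\ge e^7$, we have $R(D,\kappa)\le2+\log N/(\log\kappa-6)$.*

*Proof.* (i) Let $T_J$ be the Taylor polynomial of $\exp$ of degree $J=\lceil L\rceil$. Then
$$
|T_J(-s)e^s-1|\le e/(J+1)!\le\varepsilon/20,\qquad s\in[0,1].
$$
Let $s_m(\alpha)$ be the sum of the energies $d_i\le c_m/N$ of occupied orbitals, so that $s_m\le c_m$. We set $\chi_m(\alpha)=0$ if some occupied orbital has $d_i>Lc_m$, and otherwise
$$
\chi_m=T_J(-s_m/c_m)\,e^{-(E-s_m)/c_m}.
$$
Lemma 2.2 applies to these functions. At a node $(k,n)$ with $n<N$, there are three kinds of terms.

- If $c_m<d_k/L$, then $\chi_m$ vanishes, because the right part is nonempty.
- If $d_k/L\le c_m<Nd_k$, then $s_m$ depends only on the left part, and $\chi_m$ has rank at most one. There are at most $h^{-1}\log(NL)+1$ such terms.
- If $c_m\ge Nd_k$, then the entire energy of the left part contributes to $s_m$. Every column of $\chi_m$ is a polynomial of degree at most $J$ in this energy. All these terms together have rank at most $J+1$.

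The claim follows from Lemma 2.1.

(ii) Here we take $h=\log\kappa-6\ge1$. Let $\phi(s)$ equal $1$ on $[0,1/N]$, $e^{-s}$ on $(1/N,1]$, and $0$ for $s>1$. Set
$$
\chi_m(\alpha)=\prod_{i:\,\alpha_i=1}\phi(d_i/c_m),\qquad p=\sum_mc_m^{-1/2}\chi_m .
$$
The smallest $c_m\ge E$ gives $\sqrt E\,p\ge e^{-1-h/2}$. For an upper bound, note that $\chi_m\le e^{1-E/c_m}$. The function $e^{x/2}\exp(-e^x)$ is unimodal with integral $\sqrt\pi$ and maximum below $1/2$. Thus $\sqrt E\,p\le e(\sqrt\pi/h+1/2)\le e^2$, and the condition number is at most $e^{h+6}=\kappa$.

At a node $(k,n)$ with $n<N$, the terms with $c_m<d_k$ vanish, and those with $c_m\ge Nd_k$ do not depend on the left part. At most $h^{-1}\log N+1$ terms of rank one remain. ∎

### 5.2. Recursive projections

The bound of Proposition 5.1(i) has the sharp constant only for large $N$. For the remaining range, we represent the left part by a function of the energy $b$ that is still to come:
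$$
\psi_a(b)=(a+b)^{-1/2}-b^{-1/2},\qquad\psi_{a+d}=\psi_a(\cdot+d)+\psi_d. \tag{5.1}
$$
For $t>0$, let $\mathcal H_t$ be the Hilbert space of locally absolutely continuous functions on $[t,\infty)$ that vanish at infinity and for which
$$
\|f\|_t^2=\int_t^\infty b^3f'(b)^2\,db<\infty .
$$
Monotonicity of the weight and the Cauchy–Schwarz inequality give
$$
\|f(\cdot+d)\|_{t'}\le\|f\|_t\quad(t'\ge t,\ d\ge0),\qquad|f(b)|\le\|f\|_t/b\quad(b\ge t). \tag{5.2}
$$
This norm is chosen so that errors made at lower energies are damped geometrically.

**Proposition 5.2.** *Let $q\in(1,2]$ and $R\in\mathbb N$. There is a function $p$ with $\rho(\operatorname{diag}p)\le R+1$ and*
$$
|\sqrt E\,p-1|\le C_qN^{5/2}R^3e^{-R/\omega(qN)},
$$
*where $C_q$ depends only on $q$.*

*Proof.* Let $A=qN-1$ and $\eta=48AR^3e^{-R/\omega(qN)}$. Lemma A.1 provides subspaces $V_t\subset\mathcal H_t$ of dimension at most $R$ with
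$$
\operatorname{dist}(\psi_a,V_t)\le\eta\sqrt t,\qquad0\le a\le At.
$$
Let $t_k$ be the largest integer power of $q$ not exceeding $d_k$, and let $t_0=t_1$. Let $P_k$ be the orthogonal projection of $\mathcal H_{t_k}$ onto $V_{t_k}$. For a configuration $\alpha$ with $j=j(\alpha)$, define $f_0=0$ and
$$
f_k=P_k\bigl(f_{k-1}(\cdot+\alpha_kd_k)+\psi_{\alpha_kd_k}\bigr)\quad(1\le k<j),\qquad p(\alpha)=d_j^{-1/2}+f_{j-1}(d_j).
$$
At a node $v=(k,n)$ with $n<N$, the function $f_k\in V_{t_k}$ depends only on the left part. Moreover, $p$ is an affine function of $f_k$ that is determined by the right part. Hence $\operatorname{rank}p_v\le R+1$.

For $k<j$, the partial energy $a_k=\sum_{i\le k}\alpha_id_i$ satisfies $a_k\le(N-1)d_k\le At_k$. By (5.1),
$$
f_k-\psi_{a_k}=P_k\bigl((f_{k-1}-\psi_{a_{k-1}})(\cdot+\alpha_kd_k)\bigr)-(I-P_k)\psi_{a_k}.
$$
By (5.2), the errors $\delta_k=\|f_k-\psi_{a_k}\|_{t_k}$ therefore satisfy $\delta_k\le\delta_{k-1}+\eta\sqrt{t_k}$.

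If $\alpha_k=0$ and $t_k=t_{k-1}$, then $f_k=f_{k-1}$ and $\delta_k=\delta_{k-1}$. The error can thus increase only at $N-1$ occupied orbitals and once for each power of $q$ up to $d_j$. This gives
$$
\delta_{j-1}\le\eta\sqrt{d_j}\,\bigl(N-1+(1-q^{-1/2})^{-1}\bigr).
$$
Finally, $|p-E^{-1/2}|=|(f_{j-1}-\psi_{a_{j-1}})(d_j)|\le\delta_{j-1}/d_j$ and $E\le Nd_j$. ∎

### 5.3. Lower bounds

For points $x_0,\dots,x_\ell\in\mathbb R$, let
$$
G_{ij}=\cosh\bigl(\tfrac12(x_i-x_j)\bigr)^{-1/2}. \tag{5.3}
$$
Up to row and column scalings, this is the matrix with entries $(e^{x_i}+e^{x_j})^{-1/2}$.

**Lemma 5.3.** *Let the energies be regular, let $\kappa>1$, and let $x_0,\dots,x_\ell\in[0,\log\Lambda(N)]$. Then there is a matrix $\Theta$ with entries in $[1,\sqrt\kappa]$ such that $\operatorname{rank}(G\circ\Theta)\le R_N(\kappa)$.*

*Proof.* Rank bounds are preserved under limits, and $\Theta$ ranges over a compact set. We may thus assume that the $x_i$ are distinct interior points. Define $a_i\in(0,N-1)$ and $b_i>1$ by $M_N(a_i)=e^{x_i}=-M_N(-b_i)$. By (2.7), it suffices to prove the claim with $(a_i+b_j)^{-1/2}$ in place of $G_{ij}$.

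Fix a large $\nu\in\mathbb N$. Take $k$ large, then $K$ large, and consider the node $(k,N-1)$. By regularity, there are disjoint sets $U_i$ of $\nu$ left parts whose energies are within $d_k/\nu$ of $a_id_k$. Indeed, one can use $N-1$ consecutive orbitals with energies close to $a_id_k/(N-1)<d_k$. Likewise, there are disjoint sets $W_j$ of $\nu$ right parts with energies within $d_k/\nu$ of $b_jd_k$.

Let $S$ satisfy (2.2) and $\rho(S)\le R_N(\kappa)$. All configurations through our node have energy at least $d_k$. The corresponding principal submatrix $\tilde S$ of $\sqrt{d_k}\,S$ therefore has norm at most $\sqrt\kappa$, and so does each of its rows.

Choose $\alpha'_i\in U_i$ and $\alpha''_j\in W_j$ independently and uniformly at random. For $(i,j)\ne(i',j')$, at least one of $\alpha'_{i'},\alpha''_{j'}$ is independent of the other three parts. Hence the entry of $\tilde S$ between $(\alpha'_i,\alpha''_j)$ and $(\alpha'_{i'},\alpha''_{j'})$ has mean square at most $\kappa/\nu$. For some choice, all these entries are thus at most $(\ell+1)^2\sqrt{\kappa/\nu}$ in modulus.

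The tensor $z=\sum_{i,j}e^{(\alpha_i',\alpha_j'')}$ has $\operatorname{rank}_k(z)=1$. Therefore the matrix with entries $\sqrt{d_k}\,(Sz)_{(\alpha_i',\alpha_j'')}$ has rank at most $R_N(\kappa)$. Up to $O(\nu^{-1/2})$, its entries are diagonal entries of $\tilde S$. By (2.2), these lie in $(a_i+b_j+O(1/\nu))^{-1/2}\,[1,\sqrt\kappa]$. Let $\nu\to\infty$ along a subsequence for which the matrices converge. ∎

*Proof of Theorem 3.2.* (i) The upper bound follows from Proposition 5.1(ii) for $\kappa\ge e^7$, and otherwise from Proposition 5.1(i) with $\varepsilon=1$.

For the lower bound, take all points $x_j=2j\log(16\kappa)$ in $[0,\log\Lambda(N)]$. Then $G_{ij}\le\sqrt2\,(4\sqrt\kappa)^{-|i-j|}$. The diagonal entries of $G\circ\Theta$ are at least one, and its off-diagonal row sums are at most $2\sqrt{2\kappa}/(4\sqrt\kappa-1)<1$. This matrix is thus invertible, and Lemma 5.3 gives
$$
R_N(\kappa)>\frac{\log N}{2\log(16\kappa)}. \tag{5.4}
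$$

(ii) Write $u=\log(1/\varepsilon)$. If $\log N>\sqrt u$, Proposition 5.1(i) gives, uniformly in $N$,
$$
R_N(1+\varepsilon)\le(1+o(1))\,\pi^{-2}u\log N\le(1+o(1))\,\omega(N)u .
$$
If $\log N\le\sqrt u$, fix $q\in(1,2]$ and apply Proposition 5.2 with $R=\lceil q\,\omega(qN)u\rceil=O(u^{3/2})$. The relative error is at most $C_qe^{5\sqrt u/2}R^3\varepsilon^q$. This is below $\varepsilon/6$ for small $\varepsilon$, uniformly in $N$. By (2.5), $q\,\omega(qN)/\omega(N)\to1$ uniformly as $q\to1$, which proves the upper bound.

For the lower bound, let $R=R_N(1+\varepsilon)$ and $\Lambda=\Lambda(N)$, and fix $\lambda\in(0,1)$. Take the $R+1$ points of Lemma A.2. By Lemma 5.3, some $G\circ\Theta$ is singular. Since $0\le(G\circ\Theta-G)_{ij}\le\varepsilon G_{ij}$, we have $\|G\circ\Theta-G\|\le\varepsilon\|G\|$. Hence
$$
1/\varepsilon\le\operatorname{cond}(G)\le C_\lambda(1+\sigma)^2e^\sigma,\qquad\sigma=\pi^2R/\mu(\Lambda^{-\lambda}).
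$$
It follows that $\sigma\ge(1-o(1))u$, uniformly in $N$. By (2.5), $\mu(\Lambda^{-\lambda})/(\pi^2\omega(N))\to1$ uniformly as $\lambda\to1$. ∎

*Remark 5.4.* The formulas in Propositions 5.1 and 5.2 define $p$ for all nonzero $\alpha\in\{0,1\}^K$, and we may set $p(0)=0$. The rank counts use only that the right part is nonempty. The empty right part adds one column to each matricization, so the MPO ranks exceed the stated bounds by at most one. Since MPO ranks dominate $\rho$, Theorem 3.2 also holds for them.

## 6. Arbitrary Orderings of Orbitals

We now assume only $E_{\min}>0$. For a ladder, write $E_{ij}=a_i+b_j$ with the energies $a_i,b_j$ of the two parts. By (3.2),
$$
a_{j+1}-a_j\ge E_{jj},\qquad b_{j+1}-b_j\ge E_{jj},\qquad E_{j+1,j+1}\ge3E_{jj}. \tag{6.1}
$$

### 6.1. Lower bound

*Proof of the first inequality in Theorem 3.3.* Let $q=10+\lceil2\log_3\kappa\rceil$. We keep every $q$-th pair of a longest ladder and renumber, which leaves $\ell\ge w(D)/q$ pairs. By (6.1), both increments $x=a_{j+1}-a_j$ and $y=b_{j+1}-b_j$ are now at least $3^{q-1}E_{jj}$. Hence
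$$
\frac{E_{j,j+1}E_{j+1,j}}{E_{jj}E_{j+1,j+1}}=1+\frac{xy}{E_{jj}(E_{jj}+x+y)}\ge\frac{3^{q-1}}2\ge\tau^{-4},\qquad\tau=\frac1{9\sqrt\kappa}.
$$
Choose $u_i,v_j>0$ recursively so that $F_{ij}=u_iv_jE_{ij}^{-1/2}$ satisfies $F_{jj}=1$ and $F_{j,j+1}=F_{j+1,j}$. Then $F_{j,j+1}\le\tau$. For $j$ between $i$ and $l$,
$$
E_{il}E_{jj}-E_{ij}E_{jl}=(a_j-a_i)(b_l-b_j)\ge0 .
$$
Thus $F_{il}\le F_{ij}F_{jl}$, and consequently $F_{il}\le\tau^{|i-l|}$.

Let $S$ satisfy (2.2). For $Y\in\mathbb R^{\ell\times\ell}$, set $\iota Y=\sum_{i,j}\sqrt{u_iv_j}\,Y_{ij}\,e^{(\alpha'_i,\alpha''_j)}$, and let $B=\iota^\top S\iota$. With the Frobenius inner product,
$$
\sum_{i,j}F_{ij}Y_{ij}^2\le\|Y\|_B^2:=\langle Y,BY\rangle\le\sqrt\kappa\sum_{i,j}F_{ij}Y_{ij}^2 .
$$
Let $\mathbf 1$ be the matrix of ones and $X=B(\mathbf 1)$. The tensor $\iota\mathbf 1$ has rank one at the cut of the ladder, and $\iota^\top$ extracts and rescales a submatrix. Hence $\operatorname{rank}X\le\rho(S)$.

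For the identity matrix $I$, we have $\|I\|_B^2\ge\ell$ and $\|\mathbf 1-I\|_B^2\le2\sqrt\kappa\,\ell\tau/(1-\tau)\le\ell/4$. It follows that
$$
\operatorname{tr}X=\langle I,B(\mathbf 1)\rangle\ge\tfrac12\|I\|_B^2,\qquad\|X\|_{\mathrm F}^2\le\|B\|\,\|\mathbf 1\|_B^2\le\tfrac94\sqrt\kappa\,\|I\|_B^2 .
$$
Therefore $\operatorname{rank}X\ge(\operatorname{tr}X)^2/\|X\|_{\mathrm F}^2\ge\ell/(9\sqrt\kappa)$. It remains to note that $q\le11+2\log\kappa$. ∎

### 6.2. Upper bound

We modify the exponential sum so that at each node, the terms whose scales fall into a gap of the left or the right energies share an exact common factor.

*Proof of the second inequality in Theorem 3.3.* We use (2.4) and set $\theta=\varepsilon/50$.

*Step 1: nonnegative weights.* The configurations are the paths from the source $(0,0)$ to the sink $(K,N)$ in a directed graph. An edge from level $k-1$ to level $k$ has weight $0$ or $d_k$. Let $\varphi(u)$ be the least weight of a path from the source to $u$, except that $\varphi=0$ at the sink. We add $\varphi(u)-\varphi(u')$ to the weight of each edge $(u,u')$.

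The total weight of $\alpha$ is still $E(\alpha)$, and all weights are now nonnegative. For edges into the sink, this follows from $E_{\min}>0$. From here on we use the new weights.

*Step 2: definition of $\chi_m$.* Fix $m$. An edge is *open* if it lies on a configuration of energy at most $Lc_m$, and a path is open if all its edges are. An open edge $(u,u')$ is *negligible* if one of the following holds:

- all open paths from the source to $u'$ have weight at most $\theta c_m$;
- all open paths from $u$ to the sink have weight at most $\theta c_m$.

We assign to an edge of weight $s$ the factor $0$ if it is not open, $1$ if it is negligible, and $e^{-s/c_m}$ otherwise. Let $\chi_m(\alpha)$ be the product of the factors along $\alpha$.

If $\alpha$ is not open, then $E(\alpha)>Lc_m$. If $\alpha$ is open, its negligible edges of the first kind have total weight at most $\theta c_m$, as can be seen from the initial segment ending with the last of them. The same holds for the second kind. Thus
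$$
1\le\chi_m e^{E/c_m}\le e^{2\theta}\le1+\varepsilon/20,
$$
and Lemma 2.2 applies.

*Step 3: gaps.* Fix a node $v=(k,n)$. Let $\mathcal A$ and $\mathcal B$ be the sets of weights of its left and right parts, and let $E_v=\min\mathcal A+\min\mathcal B$. The matrix $(\chi_m)_v$ is the outer product of a left and a right factor. Set $I_m=(\theta c_m,2Lc_m]$.

We claim that if $\theta c_m\ge E_v$ and $\mathcal A\cap I_m=\emptyset$, then the left factor is the indicator of the left parts of weight at most $\theta c_m$. The analogous statement for $\mathcal B$ follows by symmetry.

A left part of weight at most $\theta c_m$ is open, since it extends to a configuration of energy at most $2\theta c_m\le Lc_m$. Conversely, consider an open left part with nodes $u_0,\dots,u_k$. Let $s_i\in\mathcal A$ be the weight obtained by replacing its segment up to $u_i$ by a lightest path. Then $s_k=\min\mathcal A\le\theta c_m$. Since $(u_{i-1},u_i)$ is open and weights are nonnegative, $s_{i-1}\le Lc_m+s_i$. As $\mathcal A$ misses $I_m$, descending induction gives $s_0\le\theta c_m$.

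The open left parts are thus exactly those of weight at most $\theta c_m$. Every open path to a node of such a part extends to an open left part at $v$. Hence all edges of such a part are negligible, which proves the claim.

*Step 4: counting.* Let $g=\lceil h^{-1}\log(8L/\theta)\rceil$. The terms with $Lc_m<E_v$ vanish at $v$, since no edge at $v$ is open. At most $g$ indices satisfy $E_v/L\le c_m<E_v/\theta$.

Let $m_1$ be the first index with $\theta c_m\ge E_v$. Given $m_j$, let $n_j\ge m_j$ be minimal such that both $\mathcal A$ and $\mathcal B$ meet $I_{m_j}\cup\dots\cup I_{n_j}$, and set $m_{j+1}=n_j+g$. If there is no such index, set $n_j=\infty$ and stop.

One of $\mathcal A,\mathcal B$ misses all $I_m$ with $m_j\le m<n_j$. Since $(\theta c_m,\theta c_{m+1}]\subset I_m$, Step 3 shows that these terms have a common left factor or a common right factor. Their sum has rank at most one.

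For each finite $n_j$, choose $a_j\in\mathcal A$ and $b_j\in\mathcal B$ in $(\theta c_{m_j},2Lc_{n_j}]$. Then
$$
\min\{a_{j+1},b_{j+1}\}>\theta e^{gh}c_{n_j}\ge8Lc_{n_j}\ge2(a_j+b_j).
$$
The corresponding parts form a ladder, so at most $w(D)$ of the $n_j$ are finite. Each of these contributes $g$ further terms, those with $n_j\le m<m_{j+1}$. Altogether,
$$
\operatorname{rank}p_v\le(w(D)+1)(g+1)\lesssim w(D)\log^2(2/\varepsilon).\qquad∎
$$

### 6.3. Examples

By (6.1), $w(D)\le1+\log_3\operatorname{cond}(D)$. For fixed $\varepsilon$, Theorem 3.3 thus contains the bound from exponential sums. The following examples show that this bound can be either far from optimal or optimal.

**Corollary 6.1.** **(i)** *If $d_1\le\dots\le d_K$, with possibly negative energies, then*
$$
R(D,2)\lesssim\log N+\log\bigl(1+(d_N-d_1)/E_{\min}\bigr).
$$
**(ii)** *Consider $K=2M+1$ plane waves ordered by momentum $\nu=-M,\dots,M$, with energies $1+\nu^2$. If $M\ge N^4$, then $R(D,2)\asymp\log K$.*

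*Proof.* (i) Consider a ladder of length $w\ge2$ at $(k,n)$. Then $n<N$, so the last occupied orbital $j$ of its first configuration satisfies $j>k$. Since $E_{11}\ge E_{\min}+d_j-d_N$, we obtain from (6.1) that
$$
3^{w-2}E_{11}\le a_w-a_{w-1}\le N(d_k-d_1)\le NE_{11}\bigl(1+(d_N-d_1)/E_{\min}\bigr).
$$

(ii) The upper bound follows from $\operatorname{cond}(D)\le1+M^2$. For the lower bound, cut between $\nu=0$ and $\nu=1$, and consider all $\nu_j=4^{j-1}N^2\le M$. Let $\alpha_j''$ occupy $\nu_j$. Let $\alpha_j'$ occupy $-\nu_j$ and the $N-2$ lowest orbitals left of the cut. Then $E_{jj}\le4\nu_j^2$, while replacing either part by its successor adds $15\nu_j^2$. Hence $w(D)\ge\log_4(M/N^2)$. ∎

Sorting the plane waves in (ii) by energy instead gives $R(D,2)\lesssim\log N$ and $R(D,N)=1$ for all $K$.

## 7. Conclusions

For Hamiltonians spectrally equivalent to a diagonal one-particle operator, the necessary rank growth of a preconditioner is governed by how the energy scales on the two sides of a cut interlace. With positive sorted energies, it is independent of the number of orbitals, and it disappears if a condition number $N$ for $D$ is accepted. For regular energies, this threshold is exact, and we have found the exact leading behavior of the rank growth as the condition number tends to one.

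For large $\kappa$, a factor of about two remains between (5.4) and Proposition 5.1(ii). Except in the rank-preserving case, our lower bounds assume symmetric positive definite preconditioners. We have not tested the constructions numerically. Their effect on total cost also depends on iteration counts and on the ranks of the eigenvector, which may favor a different ordering of orbitals.

## Appendix A. Kernel Estimates

### A.1. Auxiliary result for Proposition 5.2

**Lemma A.1.** *Let $A\ge1$, $R\in\mathbb N$ and $t>0$. There is a subspace $V_t\subset\mathcal H_t$ of dimension at most $R$ such that*
$$
\operatorname{dist}(\psi_a,V_t)\le48AR^3e^{-R/\omega(1+A)}\sqrt t,\qquad0\le a\le At .
$$

*Proof.* The map $f\mapsto t^{-1/2}f(\cdot/t)$ from $\mathcal H_1$ to $\mathcal H_t$ multiplies norms by $\sqrt t$ and takes $\psi_a$ to $\psi_{at}$. We may thus assume $t=1$ and, since $\psi_0=0$, also $a>0$.

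Let $Z=Z_R(\Lambda(1+A))$, with minimizing points $z_j$, and set
$$
r(z)=\prod_{j=1}^R\frac{M_{1+A}(Az)-z_j}{M_{1+A}(Az)+z_j}=\frac{P(z)}{Q(z)}.
$$
Here $P,Q$ have degree at most $R$, and the zeros of $Q$ lie in $(-\infty,-1/A]$. We have $|r|\le\sqrt Z$ on $[0,1]$ and $|1/r|\le\sqrt Z$ on $(-\infty,-1/A]$.

On $[0,1]$, we have $|Q'/Q|\le RA$. Each $z\in[0,1]$ therefore lies in a subinterval of length $1/(RA)$ on which $|P|\le e\sqrt Z\,|Q(z)|$. Markov's inequality on this subinterval gives
$$
|r'(z)|\le(2eAR^3+AR)\sqrt Z\le7AR^3\sqrt Z .
$$

Let $W=\{\tilde P/Q:\deg\tilde P<R\}$. For $0<a\le A$, define
$$
g_a(z)=\frac{r(z)}{r(-1/a)\,(1+az)},
$$
where $1/r=0$ at poles of $r$. The polynomial $Q-P/r(-1/a)$ vanishes at $-1/a$, so $(1+az)^{-1}-g_a\in W$. Moreover, $|g_a'|\le8AR^3Z$ on $[0,1]$. We average these decompositions using
$$
(1+az)^{-1/2}=\frac1\pi\int_0^1\frac1{1+saz}\,\frac{ds}{\sqrt{s(1-s)}} .
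$$
This gives $(1+az)^{-1/2}=f+g$ with $f\in W$ and $|g'|\le8AR^3Z$ on $[0,1]$.

Let $V_1=\{b\mapsto b^{-1/2}(f(1/b)-f(0)):f\in W\}$. Then $\psi_a$ differs from an element of $V_1$ by $b^{-1/2}(g(1/b)-g(0))$. The derivative of this difference is bounded by $\frac32b^{-5/2}\max|g'|$. Its norm in $\mathcal H_1$ is thus at most $12AR^3Z$, and (2.6) completes the proof. ∎

### A.2. Auxiliary result for Theorem 3.2

**Lemma A.2.** *Let $\lambda\in(0,1)$, $\Lambda>1$, $R\in\mathbb N$ and $\sigma=\pi^2R/\mu(\Lambda^{-\lambda})$. There are points $x_0,\dots,x_R\in[0,\log\Lambda]$ such that the matrix (5.3) is positive definite with*
$$
\operatorname{cond}(G)\le C_\lambda(1+\sigma)^2e^\sigma,
$$
*where $C_\lambda$ depends only on $\lambda$.*

*Proof.* Choose $\zeta_i=e^{\lambda x_i}\in[1,\Lambda^\lambda]$ to maximize $\prod_{i<j}|\zeta_i-\zeta_j|/(\zeta_i+\zeta_j)$, and set
$$
\beta_i=\prod_{j\ne i}\frac{\zeta_i-\zeta_j}{\zeta_i+\zeta_j}.
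$$
Each $\zeta_i$ maximizes $\beta_i^2$ when the other points are fixed. By (2.6), $\beta_i^2\ge e^{-\sigma}$.

Every $j\ne i$ with $|x_i-x_j|\le1$ contributes a factor of at most $\tanh^2(1/2)<1/e$ to $\beta_i^2$. Thus every unit interval contains at most $1+\sigma$ of the points. Consider the matrix
$$
Y_{ij}=\frac{2\sqrt{\zeta_i\zeta_j}}{\zeta_i+\zeta_j}=\operatorname{sech}\bigl(\tfrac\lambda2(x_i-x_j)\bigr).
$$
The entries of $G$ and $Y$ decay exponentially in $|x_i-x_j|$. Bounding row sums gives $\|G\|,\|Y\|\le C_\lambda'(1+\sigma)$. Cauchy's inversion formula reads $(Y^{-1})_{ij}=Y_{ij}/(\beta_i\beta_j)$, so that $\|Y^{-1}\|\le e^\sigma\|Y\|$.

The Fourier transforms of $\cosh(x/2)^{-1/2}$ and $\operatorname{sech}(\lambda x/2)$ are
$$
\sqrt{2/\pi}\,\bigl|\Gamma(\tfrac14+i\xi)\bigr|^2\qquad\text{and}\qquad\frac{2\pi}\lambda\operatorname{sech}(\pi\xi/\lambda).
$$
Both are positive and continuous. By Stirling's formula, the first decays like $|\xi|^{-1/2}e^{-\pi|\xi|}$. Since $\lambda<1$, it is at least $c_\lambda>0$ times the second. Hence $G\ge c_\lambda Y>0$ as quadratic forms, and $\operatorname{cond}(G)\le c_\lambda^{-1}\|G\|\,\|Y^{-1}\|$ gives the claim. ∎
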